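# A Doubling Scheme for Constrained Contextual Bandits with Adversarial Contexts via Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sarkar and Sinha (2026) state six regret and constraint-violation guarantees for contextual bandits with a long-term cost constraint, obtained by a reduction to online regression. We prove all six, with the same or better rates, by one short argument. We run SquareCB with a penalty proportional to a cost queue, and restart at twice the scale whenever the queue overflows. Each overflow yields enough negative regret to pay for the next phase, so the analysis reduces to a geometric sum. Our algorithm differs from the original one, and some change is unavoidable: we show that three of the six guarantees fail for the original algorithm under the stated hypotheses.

## 1 Introduction

In a contextual bandit problem, a learner repeatedly sees a context, picks an action, and observes the reward of that action alone. In the constrained version (CCB), actions also have costs, such as advertising expenditure or the risk of a treatment. The learner must then keep both its regret and its cumulative constraint violation (CCV) small.

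For general function classes, a standard approach feeds the predictions of an online regression oracle to the SquareCB algorithm of Foster and Rakhlin (2020). Slivkins et al. (2023), Han et al. (2023) and Guo and Liu (2024) developed this approach for CCB with stochastic contexts. Sarkar and Sinha (2026, Theorem 9) extended it to adversarial contexts, in a theorem covering six settings. Their proof combines a Taylor expansion of a general Lyapunov function with a learning rate that depends on the whole history of a cost queue. The resulting inequality has the queue on both sides, and it is solved separately for quadratic and exponential Lyapunov functions.

In this paper, we avoid that step by dividing time into phases. Within a phase, the parameters are constant and the queue is bounded by construction, so the only quantity left to control is the number of phases. Doubling a dual step size after a large violation is an idea of Chzhen et al. (2023). We analyze it through a discrete counterpart of the exponential potential of Sinha and Vaze (2024). Our contributions are as follows.

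- **A short proof.** If $N_t$ is the number of phases begun by round $t$ and $S$ is the usual SquareCB regret scale, then
$$\mathbb E\,\mathsf{Regret}_t+S\,\mathbb E\,2^{N_t}\le 8S.$$
Each of the six settings then takes a few lines. The proof uses no external result.
- **The same or better rates.** The two $T^{3/4}$ rates improve to $\tilde O(\sqrt T)$. Under Slater's condition with margin $\epsilon$, the violation bound holds at every round, and its factor $1/\epsilon$ improves to $O(\log(2/\epsilon))$.
- **A correction.** The theorem of Sarkar and Sinha names a particular algorithm, for which parts (c), (d) and (e) are false as stated (Appendix E). We keep their hypotheses and prove their bounds for Algorithm 1 below.

Appendix A compares our results and proof with earlier work.

## 2 Problem Formulation

There are $T$ rounds and $K$ actions. In round $t$, a possibly adaptive adversary reveals a context $x_t$. The learner draws an action $a_t$ from a distribution $p_t$ on $[K]$. It observes a reward $f_t(x_t,a_t)\in[-1,1]$ and a cost $g_t(x_t,a_t)\in[-1,1]$. We write $\mathcal H_t$ for the history through round $t$, and $y^+=\max(y,0)$.

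**Assumption 1 (Realizability).** There are functions $f^\star\in\mathcal F$ and $g^\star\in\mathcal G$, from known classes, such that the reward and cost have conditional means $f^\star(x_t,a_t)$ and $g^\star(x_t,a_t)$ given everything up to and including the choice of $a_t$.

We regard $f^\star(x)$ and $g^\star(x)$ as vectors in $[-1,1]^K$.

### 2.1 Online Regression Oracle

The oracle is an online algorithm. It receives $x_t$, outputs predictions $\hat f_t,\hat g_t\in\mathbb R^K$, and is then shown the action, reward and cost. For every context process and every policy, it guarantees

$$
\mathbb E\sum_{t=1}^T\big(\hat f_t(a_t)-f^\star(x_t,a_t)\big)^2\le U_T,
\qquad
\mathbb E\sum_{t=1}^T\big(\hat g_t(a_t)-g^\star(x_t,a_t)\big)^2\le U_T. \tag{1}
$$

A fresh copy of the oracle started in mid-run faces another instance of the same problem. It therefore satisfies (1) conditionally on the history at its start. This remains true if the copy is stopped early, since the summands are non-negative.

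We use the normalization $KU_T\ge1$, which is implicit up to a constant in Sarkar and Sinha (2026), and put
$$S=\sqrt{2KU_TT}.$$

### 2.2 Offline Benchmarks

A benchmark $\pi^\star$ maps contexts to distributions on $[K]$. Its mean cost in round $t$ is $b_t=\langle g^\star(x_t),\pi^\star(x_t)\rangle$.

**Definition 2 (Feasibility).** The benchmark is

- *feasible in expectation* if $b_t\le0$ for all $t$;
- *Slater feasible with margin* $\epsilon\in(0,1]$ if $b_t\le-\epsilon$ for all $t$;
- *almost surely feasible* if, for all $t$, every action in the support of $\pi^\star(x_t)$ has non-positive cost almost surely;
- *long-term budget feasible* if $\sum_t b_t\le B_T$.

These benchmarks may be chosen in hindsight. In the one setting with i.i.d. contexts, we follow the original proof: $\pi^\star$ is a fixed policy, and budget feasibility means $\mathbb E\,b_t\le B_T/T$.

### 2.3 Performance Metrics

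We measure

$$
\mathsf{Regret}_t=\sum_{\tau\le t}\Big(\langle f^\star(x_\tau),\pi^\star(x_\tau)\rangle-f_\tau(x_\tau,a_\tau)\Big),
\qquad
\mathsf{CCV}_t=\sum_{\tau\le t}g_\tau(x_\tau,a_\tau).
$$

The learner's mean regret and mean cost in round $\tau$ are

$$
r_\tau=\langle f^\star(x_\tau),\pi^\star(x_\tau)-p_\tau\rangle\ge-2,
\qquad
c_\tau=\langle g^\star(x_\tau),p_\tau\rangle .
$$

Thus $\mathbb E\,\mathsf{Regret}_t=\mathbb E\sum_{\tau\le t}r_\tau\ge-2T$.

## 3 Preliminaries

We use the exploration rule of Abe and Long (1999) and Foster and Rakhlin (2020), written for rewards. Its guarantee is standard (Foster and Rakhlin, 2023, Proposition 9), and we include a proof.

**Definition 3 (Inverse Gap Weighting).** For $\hat v\in\mathbb R^K$ and $\gamma>0$, the distribution $p=\mathsf{IGW}_\gamma(\hat v)$ is given by $p(a)=1/(\nu-\gamma\hat v(a))$. Here $\nu>\gamma\max_a\hat v(a)$ is the unique number for which the entries sum to one.

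**Lemma 4.** *Let $p=\mathsf{IGW}_\gamma(\hat v)$. For every $v\in\mathbb R^K$ and every distribution $\mu$ on $[K]$,*
$$
\langle v,\mu-p\rangle\le\frac K\gamma+\frac\gamma4\,\mathbb E_{a\sim p}\big(v(a)-\hat v(a)\big)^2 .
$$

*Proof.* Since $\gamma\hat v(a)=\nu-1/p(a)$, we have $\gamma\langle\hat v,\mu-p\rangle=K-\sum_a\mu(a)/p(a)$. By the AM–GM inequality,
$$
\gamma\langle v-\hat v,\mu-p\rangle\le\sum_a\frac{(\mu(a)-p(a))^2}{p(a)}+\frac{\gamma^2}4\,\mathbb E_{a\sim p}\big(v(a)-\hat v(a)\big)^2 .
$$
The sum on the right equals $\sum_a\mu(a)^2/p(a)-1$, which is at most $\sum_a\mu(a)/p(a)$. Add the two relations and divide by $\gamma$. ∎

## 4 Constrained Contextual Bandits via the Doubling Inequality

The algorithm has one free parameter, a cost allowance $B\ge0$. It is zero in every setting except the knapsack problem.

> **Algorithm 1: SquareCB with doubling**
>
> For phases $j=1,2,\dots$, until $T$ rounds have been played:
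>
> 1. Let $n_j$ be the number of rounds remaining, and set
> $$S_j=\sqrt{2KU_Tn_j},\qquad \gamma_j=\frac{S_j}{U_T},\qquad D_j=16(S_j+B),\qquad \Lambda_j=\frac{2^jS}{S_j+B}.$$
> 2. Start a fresh copy of the oracle and set $Q\leftarrow0$.
> 3. While $Q<D_j$, play the next round $\tau$ with
> $$\lambda_\tau=\Lambda_j\frac{Q}{D_j},\qquad p_\tau=\mathsf{IGW}_{\gamma_j}\!\left(\frac{\hat f_\tau-\lambda_\tau\hat g_\tau}{1+\lambda_\tau}\right).$$
> Then update the oracle and set $Q\leftarrow\big(Q+g_\tau(x_\tau,a_\tau)\big)^+$.

Let $N_t$ be the phase containing round $t$, and let $Q_\tau$ be the queue at the start of round $\tau$. The cost accumulated so far in phase $j$ is at most the current queue, which never exceeds $D_j+1\le17(S_j+B)$. Hence

$$
\mathsf{CCV}_t^+\le17\sum_{j\le N_t}(S_j+B)\le17(S+B)\,N_t. \tag{2}
$$

**Derivation.** We now bound the regret and $N_t$ together. Throughout this section, we assume that the benchmark satisfies

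$$
\sum_{\tau=1}^T b_\tau^+\le B\ \text{ almost surely},
\qquad\text{or}\qquad
\mathbb E[b_\tau\mid\mathcal H_{\tau-1}]\le0\ \text{ for all }\tau. \tag{3}
$$

Fix $t$ and $j$, and let $I$ be the set of rounds $\tau\le t$ in phase $j$. On the event $\{N_t\ge j\}$, let $\mathbb E_j$ denote expectation given the history at the start of phase $j$. Let $\rho_j$ be the corresponding conditional probability of $\{N_t>j\}$.

The parameters of the phase are constants under $\mathbb E_j$. The event $\{\tau\in I\}$, the queue $Q_\tau$ and the multiplier $\lambda_\tau$ are determined by $\mathcal H_{\tau-1}$. For $\tau\in I$, we have $0\le\lambda_\tau\le\Lambda_j$.

### 4.1 The Surrogate Reward and the Queue

For $\tau\in I$, define
$$
e_\tau=\frac K{\gamma_j}+\frac{\gamma_j}4\,\mathbb E_{a\sim p_\tau}\Big[\big(\hat f_\tau(a)-f^\star(x_\tau,a)\big)^2+\big(\hat g_\tau(a)-g^\star(x_\tau,a)\big)^2\Big].
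$$
Apply Lemma 4 with $\mu=\pi^\star(x_\tau)$ and $v=(f^\star(x_\tau)-\lambda_\tau g^\star(x_\tau))/(1+\lambda_\tau)$. Up to signs, $v(a)-\hat v(a)$ is a convex combination of the two prediction errors, so its square is at most the sum of their squares. Together with (1) for this phase's oracle, we get

$$
r_\tau+\lambda_\tau(c_\tau-b_\tau)\le(1+\lambda_\tau)\,e_\tau,
\qquad
\mathbb E_j\sum_{\tau\in I}e_\tau\le\frac{Kn_j}{\gamma_j}+\frac{\gamma_jU_T}2=S_j. \tag{4}
$$

For the queue, we use the familiar squaring step (Neely, 2010). Fix a level $h\in[0,D_j]$ and let $Y=(Q-h)^+$. A cost $g$ changes $Y$ to at most $(Y+g)^+$, so $Y^2$ increases by at most $2Yg+1$. Over the rounds of $I$, the variable $Y$ starts at zero, and it ends at $D_j-h$ or higher if $N_t>j$. Summing, taking expectations and using $|I|\le n_j\le S_j^2$ gives

$$
(D_j-h)^2\rho_j\le S_j^2+2\,\mathbb E_j\sum_{\tau\in I}(Q_\tau-h)^+c_\tau. \tag{5}
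$$

### 4.2 Bounding the Regret over the Phases

Either alternative in (3) gives $\mathbb E_j\sum_{\tau\in I}\lambda_\tau b_\tau\le\Lambda_jB$. Sum the first inequality of (4) over $I$, and bound $\mathbb E_j\sum_{\tau\in I}\lambda_\tau c_\tau$ from below using (5) with $h=0$:

$$
\mathbb E_j\sum_{\tau\in I}r_\tau
\le S_j+\Lambda_j(S_j+B)+\frac{\Lambda_jS_j^2}{2D_j}-\frac{\Lambda_jD_j}2\,\rho_j
\le 2^jS\,(3-8\rho_j). \tag{6}
$$

The last step holds because each of the first three terms is at most $2^jS$, while $\Lambda_jD_j=16\cdot2^jS$.

In words, opening phase $j$ costs at most $3\cdot2^jS$. An overflow refunds $8\cdot2^jS$, which exceeds the cost of opening phase $j+1$.

Put $q_j=\mathbb P(N_t\ge j)$, so that $q_1=1$ and $q_j=0$ for $j>t$. Take the expectation of (6) on $\{N_t\ge j\}$ and sum over $j$:
$$
\mathbb E\,\mathsf{Regret}_t\le S\sum_{j\ge1}2^j(3q_j-8q_{j+1})=S\Big(8-\sum_{j\ge1}2^jq_j\Big).
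$$
Since $\sum_j2^jq_j\ge\mathbb E\,2^{N_t}$, we have proved the **Doubling Inequality**:

$$
\boxed{\ \mathbb E\,\mathsf{Regret}_t+S\,\mathbb E\,2^{N_t}\le8S\qquad\text{for all }t\le T.\ } \tag{7}
$$

## 5 Performance Bounds for Algorithm 1

The parts below are lettered as in Sarkar and Sinha (2026, Theorem 9).

**Theorem 5.** *Suppose that Assumption 1 and the oracle guarantee (1) hold. Let $S=\sqrt{2KU_TT}$ and $L=\log_2(8+2T/S)$. In each setting below, Algorithm 1, with $B=0$ unless stated otherwise, achieves*
$$\mathbb E\,\mathsf{Regret}_T\le6S,$$
*together with the following bound on the violation.*

**(a) Feasible in Expectation.** *If $\pi^\star$ is feasible in expectation, then $\mathbb E\,\mathsf{CCV}_T^+\le17SL$.*

**(b) Slater's Condition.** *If $\pi^\star$ is Slater feasible with a margin $\epsilon$ that need not be known, then $\mathbb E\,\mathsf{CCV}_t^+\le17S\log_2(16/\epsilon)$ for every $t\le T$.*

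**(c) Almost Surely Feasible.** *If $\pi^\star$ is almost surely feasible, then $\mathbb E\,\mathsf{CCV}_T^+\le17SL$.*

**(d) Budget with Non-negative Costs (CBwK).** *If costs are non-negative and $\pi^\star$ is long-term budget feasible, then the choice $B=B_T$ gives $\mathbb E\,\mathsf{CCV}_T^+\le17(S+B_T)L$.*

**(e) Non-negative Average Regret.** *If $\pi^\star$ is feasible in expectation and $\frac1T\sum_{t=1}^T\mathbb E\,\mathsf{Regret}_t\ge0$, then $\mathbb E\,\mathsf{CCV}_T^+\le120S$.*

**(f) Budget with Signed Costs (CBwLC).** *If contexts are i.i.d. and $\pi^\star$ is long-term budget feasible with $0\le B_T\le T$, then running the algorithm on the costs $(g_t-B_T/T)/2$ gives $\mathbb E\,\mathsf{CCV}_T^+\le B_T+34SL$.*

**Remark 6.** These bounds imply all those of Sarkar and Sinha, which are listed in Table 1. We have $L=O(\log T)$, $\log_2(16/\epsilon)=O(1/\epsilon)$ and, in (f), $B_T\le\sqrt{TB_T}$. For the $T^{3/4}$ rates, note that $\sqrt{ST}=(2KU_T)^{1/4}T^{3/4}$. If $S\le T$, then $SL=O(\sqrt{ST})$. If $S>T$, then regret and violation are trivially at most $2T\le2\sqrt{ST}$.

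Three of the parts share the following proof. The other three take one paragraph each, in Appendices B–D.

**Proof of Theorem 5 (a), (c) and (d).** In settings (a)–(e), the first alternative of (3) holds: $b_t^+=b_t$ in (d), and $b_t^+=0$ in the others. Hence (7) applies. Since $N_T\ge1$, it gives $\mathbb E\,\mathsf{Regret}_T\le6S$ in all five settings. Since $\mathbb E\,\mathsf{Regret}_T\ge-2T$, it also gives, by Jensen's inequality,
$$
\mathbb E\,N_T\le\log_2\mathbb E\,2^{N_T}\le L .
$$
Substituting this into (2) proves the violation bounds. ∎

## 6 Conclusion

Restarting at each overflow turns the analysis of constrained contextual bandits into a count of phases. One phase is handled by the inverse gap weighting inequality and the square of the queue. A geometric sum combines the phases. The restarts also fix the largest possible multiplier before each copy of the oracle begins, which is why an oracle guarantee in expectation suffices.

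## Appendix A. Related Works

**Regression oracles with constraints.** Slivkins et al. (2023) and Han et al. (2023) apply SquareCB to an estimated Lagrangian. Guo and Liu (2024) drive the multiplier by a queue and let the amount of exploration depend on its current length. Our division by $1+\lambda_\tau$ plays the same role. Our model and the six settings are those of Sarkar and Sinha (2026).

**Doubling and potentials.** The closest algorithm is that of Chzhen et al. (2023), who run dual gradient descent in regimes and double its step size when the costs become too large. They work with i.i.d. contexts and confidence bounds, and their guarantees involve an optimal dual variable. Our accounting in (6) uses no duality.

Bounding regret plus an exponential function of the violation, and then inserting the trivial lower bound on regret, is the method of Sinha and Vaze (2024), which Sarkar and Sinha also follow. The term $2^{N_t}$ in (7) plays the part of that exponential. Appendix B uses the known principle that a Slater policy keeps multipliers bounded even when its margin is unknown (Castiglioni et al., 2023; Bernasconi et al., 2024).

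**Later work.** Yu et al. (2026) obtain $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ violation without Slater's condition in online convex optimization, by regularizing the dual update. Ben Yahmed (2026) proves instance-dependent bounds for stochastic contexts using optimistic estimates. Pandit et al. (2026) bound a stronger, cancellation-free violation, but tune their algorithm to a known Slater margin.

Pandit et al. also report that an October 2026 manuscript of Sarkar and Sinha bounds the cancellation-free violation. We know that manuscript only through their description, so we claim no priority for the improved rates. All our statements about the work of Sarkar and Sinha concern the February version.

### A.1 Comparison with Related Works

| Part | Regret stated by Sarkar and Sinha | CCV stated by Sarkar and Sinha | Regret here | CCV here |
|---|---|---|---|---|
| (a) | $A$ | $A$ | $S$ | $SL$ |
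| (b) | $A$ | $S/\epsilon$, averaged over rounds | $S$ | $S\log(2/\epsilon)$, at every round |
| (c) | $S$ | $\tilde O(S)$ | $S$ | $SL$ |
| (d) | $S$ | $\tilde O(S+B_T\log T)$ | $S$ | $(S+B_T)L$ |
| (e) | $S$ | $S$ | $S$ | $S$ |
| (f) | $A+B_T$ | $A+\sqrt{TB_T}$ | $S$ | $B_T+SL$ |

*Table 1: Bounds in expectation, up to constant factors. Here $A=\sqrt K\,T^{3/4}U_T^{1/4}$.*

Both proofs use Lemma 4 and a drift estimate for the queue. The following steps of the original proof have no counterpart in ours:

- the Taylor estimate for a general Lyapunov function, with separate quadratic and exponential analyses;
- the history-dependent learning rate, and the integral comparison that bounds its contribution;
- the quadratic inequality for $(\sum_t\mathbb E\,Q^2(t))^{1/2}$, which is solved and substituted back in parts (a), (b), (e) and (f);
- the truncation of costs in (c), and the monotonicity of the queue in (c) and (d).

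In their place, we condition on the start of a phase and sum over phases.

## Appendix B. Improved Bounds under Slater's Condition

**Proof of Theorem 5 (b).** Here $B=0$, so $D_j=16S_j$ and $\Lambda_j\ge2^j$. Consider a phase $j\ge j_0:=\lceil\log_2(4/\epsilon)\rceil$. Whenever $Q_\tau>D_j/2$, we have $\lambda_\tau\ge2/\epsilon\ge2$. Then $r_\tau-\lambda_\tau b_\tau\ge0$, so (4) gives $c_\tau\le\frac32e_\tau$. Inequality (5) with $h=D_j/2$ now yields
$$
64S_j^2\,\rho_j\le S_j^2+2\cdot8S_j\cdot\tfrac32S_j=25S_j^2 .
$$
Thus $q_{j+1}\le q_j/2$ for all $j\ge j_0$, and
$$\mathbb E\,N_t=\sum_{j\ge1}q_j\le j_0+1\le\log_2(16/\epsilon).$$
The claim follows from (2). ∎

## Appendix C. Sharper Bound under Non-negative Average Regret

**Proof of Theorem 5 (e).** Summing (7) over $t$ and using the hypothesis gives $\sum_{t}\mathbb E\,2^{N_t}\le8T$. Set $n_j=0$ if phase $j$ never begins. Then $n_j$ counts the rounds $t$ with $N_t\ge j$, so Markov's inequality gives
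$$
\mathbb E\,n_j=\sum_{t=1}^T\mathbb P(N_t\ge j)\le8T\,2^{-j}.
$$
By the first inequality of (2), the identity $S_j=S\sqrt{n_j/T}$ and Jensen's inequality,
$$
\mathbb E\,\mathsf{CCV}_T^+\le17S\sum_{j\ge1}\sqrt{8\cdot2^{-j}}\le120S. \qquad ∎
$$

This is the only part that benefits from tuning each phase to the remaining horizon.

## Appendix D. CBwLC with Stochastic Contexts

**Proof of Theorem 5 (f).** Apply the map $y\mapsto(y-B_T/T)/2$ to the costs and to the oracle's cost predictions. The new costs lie in $[-1,1]$, and (1) still holds. Since $x_t$ is independent of $\mathcal H_{t-1}$, the benchmark satisfies the second alternative of (3) for the new costs. The proof of part (a) therefore bounds the expected regret by $6S$ and the expected positive part of the new violation by $17SL$. The original violation equals $B_T$ plus twice the new one. ∎

## Appendix E. Why the Algorithm Must Change

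This appendix is not used in the proof of Theorem 5.

Algorithm 2 of Sarkar and Sinha (2026) uses the queue $Q(t)=\mathsf{CCV}_t$ and the surrogate reward $\hat f_t-\Phi'(Q(t-1))\,\hat g_t$. Take $K=2$ and $U_T=1$. The algorithm then plays the action with the larger surrogate reward with probability at least $1/2$. If the other action trails by $d$, it is played with probability at least $1/(2+2\gamma_td)$, where
$$
2\gamma_t=\frac1{z_t}\sqrt{2\sum_{\tau\le t}z_\tau},\qquad z_t=\max\big(1,\Phi'(Q(t-1))^2\big).
$$

**Proposition 7.** *For this algorithm with its prescribed parameters, there are instances satisfying Assumption 1 and (1) such that:*

1. *the hypotheses of part (e) hold, but $\mathbb E\,\mathsf{CCV}_T=\Omega(T^{5/8})$;*
2. *the hypotheses of parts (c) and (d) hold, but $\mathbb E\,\mathsf{Regret}_T=\Omega(T^{2/3})$.*

*The stated bound is $O(\sqrt T)$ in both cases.*

*Proof.* Both instances have $B_T=0$, large $T$, two contexts and deterministic outcomes. We describe an action by its pair (reward, cost).

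*1.* Here $\Phi(x)=x^2/V$ with $V=\sqrt{2T}$. Let the oracle be exact, and put $m=\lfloor T^{3/4}/4\rfloor$ and $\delta=\sqrt{V/(4m)}$.

In the first $T-m$ rounds, the actions are $(1,0)$ and $(0,0)$, and the benchmark plays the first. The queue stays at zero, so each round has expected regret at least $1/(2+\sqrt{2T})\ge1/(4\sqrt T)$.

In the last $m$ rounds, the actions are $(1,\delta)$ and $(0,0)$, and the benchmark plays the second. Each of these rounds has regret at least $-1$. Hence
$$
\sum_{t=1}^T\mathbb E\,\mathsf{Regret}_t\ge\frac{(T-m)^2}{8\sqrt T}-m^2\ge\Big(\frac9{128}-\frac1{16}\Big)T^{3/2}>0 .
$$
However, $\Phi'(Q(t-1))\,\delta\le2m\delta^2/V=1/2$ throughout, so the costly action always has the larger surrogate reward. Therefore $\mathbb E\,\mathsf{CCV}_T\ge m\delta/2=\Omega(T^{5/8})$.

*2.* Here $\Phi(x)=e^{\eta x}$ with $\eta=1/(8\sqrt{2T})$. Let $T$ be even and $\delta=T^{-1/3}$. The actions are $(0,0)$ and $(0,\delta)$ in the first half, and $(1,0)$ and $(0,0)$ in the second half. The benchmark always plays the first action, so no round has negative regret.

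When initialized, the oracle becomes faulty with probability $\delta$. A faulty oracle swaps the two cost predictions in the first context, and all other predictions are exact. The expected squared error is at most $\delta\cdot T\delta^2=1$, so (1) holds.

Given a fault, the number of plays of the costly action is at most $T/2$ and has mean at least $T/4$. It is therefore at least $T/8$ with probability at least $1/3$. In that case, $z_t\ge\eta^2\exp(\eta T^{2/3}/4)\ge2T$ throughout the second half. Since $z_t$ is non-decreasing, $2\gamma_t\le\sqrt{2T/z_t}\le1$. Each round of the second half then has expected regret at least $1/3$, so
$$
\mathbb E\,\mathsf{Regret}_T\ge\delta\cdot\frac13\cdot\frac T6=\frac{T^{2/3}}{18}. \qquad ∎
$$

Each example corresponds to one step of the original proof. The last step of part (e) needs a lower bound on the final regret, whereas the hypothesis bounds only the average. The bound on the surrogate regret applies (1) to errors multiplied by random weights, which would be justified if (1) held almost surely.
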